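# Two Support Thresholds for Test-Time Adaptation with Imbalanced Gaussian Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time adaptation (TTA) estimates class statistics from an unlabeled stream with unknown class proportions. We determine how long the stream must be in a model with $C$ Gaussian classes of identity covariance in dimension $D$. The proportions are arbitrary, and the frozen classifier need only be correct within a fixed distance $\rho$ of each class mean. Let $C\to\infty$ with $D$ polynomially related to $C$, and take the worst case over frozen classifiers and over targets of Bayes accuracy at least $a$. The best accuracy attainable from $N$ samples is then a staircase, with steps at $N=CD$ and $N=C^2D$ up to factors $C^{o(1)}$. It tends to $0$ below the first step and to $a$ above the second. Between them it equals, to within $\rho/2$, the piecewise linear interpolation of $a^2$ at $a=1,\frac12,\frac13,\dots$. For $a\ge\frac12$ and $\rho\to0$, this means an error of exactly $\frac32(1-a)$. In the same range of dimensions, we show that clustering such mixtures to Bayes accuracy, at any fixed mean separation, has sample complexity $C^{2+o(1)}D$. Our rules are not computationally efficient, and the lower bound between the two steps uses a nonlinear frozen classifier.

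## 1 Introduction

Test-time adaptation (TTA) adjusts the predictions of a pretrained model using unlabeled target data. Many methods do so by estimating a prototype or a Gaussian for every class (Iwasawa & Matsuo, 2021; Zhang et al., 2025). The EXACT study (Anonymous, 2027) found that such estimates hurt early in a stream and help later. It therefore enables them after about $C\log C$ samples, the expected time to observe $C$ equally likely classes. That study points out that coverage does not guarantee accuracy, and that no threshold depending only on $C$ guarantees coverage under arbitrary imbalance. This leaves the underlying question open: *what accuracy can $N$ unlabeled samples guarantee when the class proportions are unknown?*

We answer this question for Gaussian classes with identity covariance in $\mathbb R^D$. The frozen classifier is assumed to label correctly a ball of fixed radius $\rho$ around each target mean. Its accuracy on actual samples may still tend to zero, and the classes may overlap heavily.

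With labels, order $CD$ samples suffice to approach the Bayes accuracy. Without labels there is a second, much later threshold. About $CD$ samples determine the feature density, but a density of that precision does not distinguish one frequent class from a cloud of rare classes around the same point. Resolving this ambiguity takes about $C^2D$ samples. Until then, the worst-case accuracy stays on a plateau whose height we compute.

This paper makes three contributions, all within this model and as $C\to\infty$:

- We give label-free rules for every frozen classifier and all class proportions. With $C^{1+o(1)}D\log N$ samples, one rule attains the square of the Bayes accuracy and another attains $3/2$ times the Bayes error. With $C^{2+o(1)}D\log N$ samples, a third attains the Bayes accuracy. Each guarantee holds up to an additive $o(1)$.
- For $D\ge C^\gamma$ with fixed $\gamma>0$, we prove matching lower bounds in the worst case over frozen classifiers, including nonlinear ones. They locate both thresholds and determine the plateau to within $\rho/2$.
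- For $D$ polynomially related to $C$, we show that Bayes-optimal clustering at constant separation and arbitrary weights has sample complexity $C^{2+o(1)}D$. Estimating the means at this separation requires superpolynomially many samples (Regev & Vijayaraghavan, 2017).

## 2 Related Work

**Test-Time Adaptation.** StatA (Zanella et al., 2025) and EXACT (Anonymous, 2027) protect class statistics against scarce data by anchoring and by switching, respectively. Jhawar & Wang (2026) derive a finite-batch boundary for global recentering. Zhou et al. (2026) study recovery from shifts through proxy gradients. Our focus is the minimax accuracy of arbitrary rules when there are many classes.

**Learning from Unlabeled Mixtures.** Castelli & Cover (1996) and Dan et al. (2018) study the scheme of learning a mixture and then naming its components. For spherical Gaussians, $\tilde O(CD)$ samples learn the density to constant accuracy (Ashtiani et al., 2020). Learning the means from polynomially many samples requires separation of order $\sqrt{\log C}$ (Regev & Vijayaraghavan, 2017). At that separation and with balanced weights, Kwon & Caramanis (2020) use $\tilde O(\max\{CD/\epsilon^2,C^3D\})$ samples. Even et al. (2024) characterize the separation needed for balanced clustering, which also grows with $C$. We allow constant separation and arbitrary weights, and compare with the Bayes accuracy of each target.

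**Posterior Moments and Moment Matching.** Jiang & Zhang (2009) and Saha & Guntuboyina (2020) control posterior means by Hellinger distance. Proposition 2 is an analogue for higher posterior moments. Doss et al. (2023) compare mixtures through moment tensors. Our use of trace and rank follows the argument in Alon (2009), and the hidden directions in our lower bound follow Diakonikolas et al. (2017). That sampling from the *true* posterior attains the square of the Bayes accuracy goes back to Cover & Hart (1967). On our plateau the true posterior cannot be estimated, and an envelope of candidate posteriors replaces it.

## 3 Method

### 3.1 Why There Are Two Thresholds

Two mixtures with nearly the same density have nearly the same posterior moments in Frobenius norm. Their posteriors therefore agree along every single direction. This limits how much probability competing explanations of the data can place on different classes, and it gives the plateau.

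To recognize a single class, one needs the posterior distribution of the *distance* to its mean. The relevant moments are traces of matrices of rank at most $2C$. Passing from Frobenius norm to trace costs a factor $\sqrt{2C}$ in precision, and hence a factor of order $C$ in sample size.

### 3.2 Problem Setup and Overview

Write $\phi_\theta$ for the law or density of $\mathcal N(\theta,I_D)$. A target $P$ draws $Y=c\in[C]$ with probability $p_c$ and then $X\sim\phi_{\mu_c}$. Classes with $p_c=0$ are allowed and have no mean. The feature density, posterior and Bayes accuracy are

$$P(x)=\sum_cp_c\phi_{\mu_c}(x),\qquad \pi^P_c(x)=\frac{p_c\phi_{\mu_c}(x)}{P(x)},\qquad A(P)=\mathbb E\max_c\pi_c^P(X).\tag{1}$$

A frozen classifier is any measurable $F:\mathbb R^D\to[C]$. Let $\mathcal P(F,\rho)$ be the set of targets for which $F\equiv c$ on the open ball $B(\mu_c,\rho)$ whenever $p_c>0$. Means with different labels are then at least $2\rho$ apart, even if they belong to different targets in $\mathcal P(F,\rho)$.

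An adaptation rule knows $F$ and $\rho$, observes $N\ge3$ independent unlabeled samples, and returns a possibly randomized classifier $\hat f$. Its accuracy $\operatorname{acc}_P(\hat f)$ is measured on the next sample of the stream. For $a\in(0,1)$, define

$$\mathcal A_N(a)=\inf_F\ \sup_{\text{rule}}\ \inf_{P\in\mathcal P(F,\rho):\,A(P)\ge a}\mathbb E\operatorname{acc}_P(\hat f),\tag{2}$$

where an empty infimum equals $1$. Throughout, $\rho>0$ is fixed, $C\to\infty$, and

$$L=\log C,\qquad \omega=\exp(L^{2/3})=C^{o(1)},\qquad h^2(P,Q)=\int\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2dx.$$

### 3.3 Support Criterion

For $j\in\{1,2\}$, we say that the sample has *support of level $j$* if

$$N\ge\omega\,C^jD\log N.\tag{3}$$

Let $\hat P$ be the density estimate of Proposition 1. At level $j$, the candidate targets are

$$\mathcal B_j=\big\{Q\in\mathcal P(F,\rho):\ h^2(Q,\hat P)\le\tfrac14C^{1-j}\omega^{-1/2}\big\}.\tag{4}$$

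If this set is empty, we predict with $F$.

### 3.4 Prediction Using a Posterior Envelope

A *profile* is a continuous convex function $g:[0,1]\to[0,1]$ with $g(0)=0$. It is *feasible* if

$$\sum_{l=1}^m\frac{g(a_l)}{a_l}\le1\quad\text{for all $m$ and all }a_1,\dots,a_m>0\text{ with }\sum_la_l=1.\tag{5}$$

Since $g\ge0$, the inequality then also holds when $\sum_la_l\le1$.

At level 1, fix a feasible profile and a tolerance $\epsilon>0$. For a list $P^1,\dots,P^m\in\mathcal B_1$, define

$$\bar\pi_c(x)=\max_{i\le m}\pi_c^{P^i}(x)\mathbf 1\{\pi_c^{P^i}(x)\ge\epsilon\},\qquad \Sigma(x)=\sum_c\bar\pi_c(x).\tag{6}$$

Start with any $P^1$. Append members of $\mathcal B_1$ one at a time, for as long as one of them raises $\mathbb E_{P^1}\Sigma(X)$ by more than $\epsilon$. Then put $\hat\pi_c=\bar\pi_c/\max\{1,\Sigma\}$ and predict $c$ with probability $g(\hat\pi_c)/\hat\pi_c$, read as zero when $\hat\pi_c=0$. By (5), these probabilities sum to at most one. Any remainder is assigned arbitrarily.

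### 3.5 Prediction Using a Single Mixture

At level 2, choose any $Q\in\mathcal B_2$ and predict $\arg\max_c\pi_c^Q(x)$.

## 4 Results

### 4.1 Main Result

Define

$$g_k(a)=\frac{\big((2k+1)a-1\big)_+}{k(k+1)},\qquad \Lambda(a)=\max_{k\ge1}g_k(a).\tag{7}$$

The function $\Lambda$ interpolates linearly between the points $(1/k,1/k^2)$. On $[\frac12,1]$ it satisfies $1-\Lambda(a)=\frac32(1-a)$.

**Theorem 1 (Minimax accuracy).** *Fix $\rho>0$, $a,\gamma\in(0,1)$ and $\beta\ge0$. Let $C^\gamma\le D\le C^{1/\gamma}$ and $N=\lceil C^\beta D\rceil$. Then*

$$\begin{aligned}
&\mathcal A_N(a)=o(1)&&\text{if }\beta<1,\\
\Lambda(a)-o(1)\le\ &\mathcal A_N(a)\le\Lambda(a)+\rho/2+o(1)&&\text{if }1<\beta<2,\\
&\mathcal A_N(a)=a+o(1)&&\text{if }\beta>2.
\end{aligned}$$

### 4.2 Accuracy of the Two Rules

**Theorem 2 (Upper bounds).** *Fix $\rho>0$. The following hold uniformly over $D$, $F$ and $P\in\mathcal P(F,\rho)$.*

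*(a) Fix a feasible profile $g$. At support level 1, the rule of Sec. 3.4, with $\epsilon\to0$ sufficiently slowly, satisfies $\mathbb E\operatorname{acc}_P(\hat f)\ge g(A(P))-o(1)$. The profiles $a^2$ and $g_k$ are feasible.*

*(b) At support level 2, the rule of Sec. 3.5 satisfies $\mathbb E\operatorname{acc}_P(\hat f)\ge A(P)-o(1)$.*

Neither rule needs to know $A(P)$. The profile $g_1$ gives an error of at most $\frac32(1-A(P))+o(1)$ on every target in the model.

### 4.3 Limits of All Rules

**Theorem 3 (Lower bounds).** *Fix $\rho,\gamma>0$ and $a\in(0,1)$, and let $D\ge C^\gamma$.*

*(a) If $N=o(CD/\log C)$, then $\mathcal A_N(a)=o(1)$. This holds even for a linear $F$, equal proportions and labeled observations.*

*(b) If $N=o(C^2D)$, then $\mathcal A_N(a)\le\Lambda(a)+\rho/2+o(1)$.*

*(c) Let $N=o(C^2D)$ and let $g$ be a profile. Suppose some rules achieve expected accuracy $g(A(P))-o(1)$ uniformly over $F$ and $P\in\mathcal P(F,\rho)$. Then $\sum_lg(a_l)/a_l\le1+\rho m^2/2$ for every positive probability vector $(a_1,\dots,a_m)$.*

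Thus (5) describes exactly the profiles that can be guaranteed on the plateau for every $\rho>0$.

### 4.4 Clustering Without a Frozen Classifier

The clustering accuracy of $f:\mathbb R^D\to[C]$ is the maximum of $\operatorname{acc}_P(\sigma\circ f)$ over permutations $\sigma$ of $[C]$.

**Theorem 4 (Bayes-optimal clustering).** *Fix $\rho>0$, and consider all targets whose means are pairwise at least $2\rho$ apart.*

*(a) At support level 2, some rule has expected clustering accuracy at least $A(P)-o(1)$ on all of them.*

*(b) There is $\epsilon_0(\rho)>0$ with the following property. If $D\ge C^\gamma$ for a fixed $\gamma>0$ and $N=o(C^2D)$, then for large $C$ every rule has expected clustering accuracy at most $A(P)-\epsilon_0$ on one of them.*

### 4.5 Class Coverage and the Scope of the Results

For $D\ge C^\gamma$, the coverage scale $C\log C$ lies in the first regime of Theorem 1. Coverage also does not explain the plateau. In our hard targets, every class that is present has probability at least a constant times $1/C$. Each is observed far more than $D$ times, and the avoidable errors fall on the most frequent classes.

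The results are asymptotic, concern the worst case, and assume a known common covariance. They are compatible with earlier gains under structured shifts, such as a shift shared by all classes. Theorem 2 includes linear heads. The proofs of Theorem 3(b,c) use a nearest-neighbor classifier and imbalance of order $C$. We do not determine the second threshold when the head is linear or the imbalance is milder.

## 5 Conclusion

For identity-covariance Gaussian classes with unknown proportions, and dimension polynomially related to the number of classes, worst-case adaptation has two support thresholds. Near $CD$ samples it reaches roughly the square of the Bayes accuracy. Near $C^2D$ samples it reaches the Bayes accuracy itself. The extra factor $C$ is the cost of verifying, without labels, that a concentration of samples is a single class.

## Technical Appendices

The proofs are arranged as follows.

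- **Appendix A: Upper Bounds**
  - A.1 Estimating the feature density
  - A.2 From densities to posterior moments
  - A.3 Posterior mass of slabs and balls
  - A.4 Proofs of Theorems 2 and 4(a)
- **Appendix B: Lower Bounds**
  - B.1 Hiding a frequent class
  - B.2 Proof of Theorem 3
  - B.3 Proofs of Theorems 4(b) and 1

We always take $C$ sufficiently large. The letter $K$ denotes absolute constants.

## A Upper Bounds

### A.1 Estimating the Feature Density

We use the following standard result (Birgé, 2006). Given a finite family $\mathcal Q$ of densities and $n$ independent observations from any density $P$, one can select $\hat P\in\mathcal Q$ with

$$\mathbb Eh^2(P,\hat P)\le K\Big(\min_{Q\in\mathcal Q}h^2(P,Q)+\frac{1+\log|\mathcal Q|}{n}\Big).\tag{8}$$

**Proposition 1 (Density estimation).** *For $N\ge CD$, there is an estimator with countably many possible values such that $\mathbb Eh^2(P,\hat P)\le KCD\log N/N$ for every target $P$.*

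*Proof.* Put $n=\lfloor N/2\rfloor$. Consider the points of $(nD)^{-1/2}\mathbb Z^D$ within distance $\sqrt{nD}+1$ of one of the first $n$ observations. There are at most $n(5nD)^D$ of them. Let $\mathcal Q$ contain the $C$-component mixtures with means among these points and weights proportional to integers in $\{0,\dots,n\}$. Then $\log|\mathcal Q|\le KCD\log N$.

Call a class *missed* if none of these observations lies within $\sqrt{nD}$ of its mean. Applying Markov's inequality to the first observation of each class, the expected mass of missed classes is at most
$$\sum_cp_c(1-p_c)^n+\frac1n\le\frac{C+1}{n}.$$
Round the other means to the lattice, moving each by at most $n^{-1/2}$. Take weights $q_c\propto\lceil np_c\rceil$, so that $q_c\ge p_cn/(n+C)$. The Hellinger affinity of this mixture with $P$ is at least
$$(1-\text{missed mass})(1+C/n)^{-1/2}e^{-1/(8n)}.$$
Hence $\mathbb E\min_Qh^2(P,Q)\le KC/n$. Apply (8) to the next $n$ observations. □

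At support level $j$, Markov's inequality now gives $P\in\mathcal B_j$ with probability $1-O(\omega^{-1/2})$. Any two members of $\mathcal B_j$ satisfy

$$h^2\le C^{1-j}\omega^{-1/2}.\tag{9}$$

Since $\hat P$ takes countably many values, the choices in Secs. 3.4 and 3.5 raise no measurability issue.

### A.2 From Densities to Posterior Moments

Let $\Pi_x^P=\sum_c\pi_c^P(x)\delta_{\mu_c}$ be the posterior law of the class mean. Put $R=16\sqrt L$.

**Proposition 2 (Posterior moments).** *Let $P,Q$ be any two targets with $h(P,Q)\le1/L$, and put $\zeta=h(P,Q)+1/C$. Draw $(X,Y)\sim P$. With probability $1-O(1/L)$, there are nonnegative measures $\alpha,\alpha'$ with the following properties.*

1. *They are supported on the means of $P$ and $Q$, respectively, that lie within distance $R$ of $\mu_Y$.*
2. *They are within $O(L^{-1/2})$ of $\Pi_X^P$ and $\Pi_X^Q$ in total variation norm.*
3. *The tensors $M_k=\int(\theta-\mu_Y)^{\otimes k}\,d(\alpha-\alpha')(\theta)$ satisfy*
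$$\|M_k\|_{\rm F}\le\zeta L^{2k+1},\qquad0\le k\le L.\tag{10}$$

*Proof.* Write $X=\mu_Y+Z+\sqrt\tau W$, where $\tau=L^{-3}$, $Z\sim\mathcal N(0,(1-\tau)I)$, $W\sim\mathcal N(0,I)$, and $Y,Z,W$ are independent. For a component of either mixture with mean $\theta$ and weight $w$, put $v=\theta-\mu_Y$. Then

$$\frac{w\phi_\theta(X)}{\phi_{\mu_Y}(X)}=\tilde w\,e_v,\qquad \tilde w=we^{\langle v,Z\rangle-(1-\tau)\|v\|^2/2},\qquad e_v=e^{\sqrt\tau\langle v,W\rangle-\tau\|v\|^2/2}.\tag{11}$$

Call the component *near* if $\|v\|\le R$. Let $S$ be the sum of $\tilde w$ over the near components of both mixtures. Component $Y$ of $P$ shows that $S\ge p_Y$. Let $\alpha$ and $\alpha'$ give mass $2\tilde w/S$ to the near components of $P$ and $Q$, respectively. These measures depend only on $(Y,Z)$, and their total masses add up to $2$.

Put $\Psi=\int e_v\,d(\alpha-\alpha')$. Since $\mathbb E_W[e_ve_{v'}]=e^{\tau\langle v,v'\rangle}$,

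$$V:=\mathbb E[\Psi^2\mid Y,Z]=\sum_{k\ge0}\frac{\tau^k}{k!}\|M_k\|_{\rm F}^2.\tag{12}$$

Let $E$ be the event that $p_Y\ge C^{-5}$ and that, for every component, both $|\langle v,X-\mu_Y\rangle|$ and $|\langle v,W\rangle|$ are at most $4\sqrt L\|v\|$. A union bound gives $\Pr(E^c)\le C^{-4}+8C^{-7}\le2C^{-4}$.

On $E$, each near component has $e_v=1+O(L^{-1/2})$. For every other component, the ratio in (11) is at most $we^{-\|v\|^2/4}\le wC^{-64}$. With $T=S\phi_{\mu_Y}(X)/2$, we therefore have on $E$

$$\frac{P(X)}T=\int e_v\,d\alpha+O(C^{-59}),\qquad \frac{Q(X)}T=\int e_v\,d\alpha'+O(C^{-59}).\tag{13}$$

The sum of these two quantities is at most $3$. Consequently, on $E$,
$$|\Psi|\le3\,\frac{|P(X)-Q(X)|}{P(X)+Q(X)}+\frac1C.$$
Minkowski's inequality gives $(\mathbb E\Psi^4)^{1/4}\le2e^{3\tau R^2/2}\le3$, so $\mathbb E[\Psi^2\mathbf 1_{E^c}]\le KC^{-2}$. Since $\int(P-Q)^2/(P+Q)\le2h^2(P,Q)$, we obtain $\mathbb EV\le K\zeta^2$.

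Thus $E$ and $V\le L\zeta^2$ both hold with probability $1-O(1/L)$. Equation (12) and $k!\le L^k$ then give (10). Equation (12) also gives $|M_0|\le\sqrt L\,\zeta=O(L^{-1/2})$, so $\alpha$ and $\alpha'$ each have mass $1+O(L^{-1/2})$. The posteriors are obtained by normalizing the terms of the two sums in (13), which proves property 2. □

### A.3 Posterior Mass of Slabs and Balls

**Proposition 3 (Slabs and balls).** *Fix $r>0$, let $P,Q$ be any two targets, and draw $(X,Y)\sim P$. All $o(1)$ terms below depend only on $C$ and $r$.*

*(i) If $h^2(P,Q)\le\omega^{-1/2}$, then with probability $1-o(1)$, every mean $\nu$ of $Q$ and every unit vector $u$ satisfy*
$$\Pi_X^P\{\theta:|\langle u,\theta-\nu\rangle|<r\}\ge\Pi_X^Q\{\nu\}-o(1).$$

*(ii) If $h^2(P,Q)\le\omega^{-1/2}/C$, then with probability $1-o(1)$,*
$$\Pi_X^Q\big(B(\mu_Y,r)\big)\ge\pi_Y^P(X)-o(1).$$

*Proof.* Work on the event of Proposition 2. Let $n$ be the least odd integer above $L^{3/5}$, and let $T_n$ be the Chebyshev polynomial of degree $n$. Define
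$$s(t)=\Big(\frac{T_n(y)}{ny}\Big)^2,\qquad y=\frac t{2R}.$$
This is an even polynomial of degree $2n-2\le L$. Its coefficients in $y$ have absolute sum at most $9^n$. From $|T_n(\sin z)|=|\sin nz|$ we get

$$s(0)=1,\qquad0\le s(t)\le\min\Big\{1,\frac{4R^2}{n^2t^2}\Big\}\quad\text{for }|t|\le2R.\tag{14}$$

In particular, $s=o(1)$ uniformly on $r\le|t|\le2R$. We also have $9^nL^{4n}=o(\omega^{1/4})$.

(i) If $\|\nu-\mu_Y\|>R$, then $\Pi_X^Q\{\nu\}=o(1)$ and there is nothing to prove. Otherwise, expand $s(\langle u,\theta-\nu\rangle)$ in powers of $\langle u,\theta-\mu_Y\rangle$. The coefficients still have absolute sum at most $9^n$, because $(1+R)/(2R)\le1$. Since $|\langle M_k,u^{\otimes k}\rangle|\le\|M_k\|_{\rm F}$,
$$\Big|\int s(\langle u,\theta-\nu\rangle)\,d(\alpha-\alpha')\Big|\le9^nL^{4n}\zeta=o(1).$$
By (14), the integral against $\alpha'$ is at least $\alpha'\{\nu\}$. The integral against $\alpha$ is at most the $\alpha$-mass of the slab plus $o(1)$. Property 2 of Proposition 2 finishes the proof.

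(ii) Write $v=\theta-\mu_Y$. The number $\int\|v\|^{2k}d(\alpha-\alpha')$ is the trace of the symmetric matrix
$$\int v^{\otimes k}(v^{\otimes k})^\top d(\alpha-\alpha').$$
This matrix has rank at most $2C$ and Frobenius norm $\|M_{2k}\|_{\rm F}$. Its trace is therefore at most $\sqrt{2C}\|M_{2k}\|_{\rm F}$ in absolute value. Since $s$ is even,
$$\Big|\int s(\|v\|)\,d(\alpha-\alpha')\Big|\le9^nL^{4n}\sqrt{2C}\,\zeta=o(1).$$
The integral against $\alpha$ is at least $\alpha\{\mu_Y\}$, and the integral against $\alpha'$ is at most $\alpha'(B(\mu_Y,r))+o(1)$. Apply property 2 again. □

### A.4 Proofs of Theorems 2 and 4(a)

**Proposition 4 (Mass of the envelope).** *Fix $m$, $\epsilon$ and $\rho$. Uniformly over lists $P^1,\dots,P^m\in\mathcal B_1$, the envelope (6) satisfies $\mathbb E_{P^1}(\Sigma(X)-1)_+=o(1)$.*

*Proof.* At a given $x$, at most $m/\epsilon$ labels have $\bar\pi_c(x)>0$. For each such label, let $\nu_c$ be the mean of class $c$ in a target attaining the maximum in (6). These points are pairwise at least $2\rho$ apart.

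Their differences are boundedly many and span a space of dimension at most $m/\epsilon$. Choose a uniformly random unit vector in that space and take a union bound over pairs. This yields a unit vector $u$ and a constant $r=r(m,\epsilon,\rho)>0$ with $|\langle u,\nu_c-\nu_{c'}\rangle|\ge2r$ for all $c\ne c'$. The slabs $\{\theta:|\langle u,\theta-\nu_c\rangle|<r\}$ are thus disjoint.

By (9), Proposition 3(i) applies to each pair $(P^1,P^i)$, and it holds for all directions simultaneously. With probability $1-o(1)$, each slab therefore has $\Pi_X^{P^1}$-mass at least $\bar\pi_c(X)-o(1)$. Summing gives $\Sigma(X)\le1+o(1)$. On the remaining event, use $\Sigma\le m$. □

*Proof of Theorem 2(a).* First fix $\epsilon$. If the list reached length $\lceil2/\epsilon\rceil+1$, then $\mathbb E_{P^1}\Sigma>2$, contradicting Proposition 4. The construction therefore stops with a list of bounded length.

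With probability $1-o(1)$, the true target $P$ belongs to $\mathcal B_1$. In that case the stopping condition gives
$$\mathbb E_{P^1}\sum_c\big(\pi_c^P\mathbf 1\{\pi_c^P\ge\epsilon\}-\bar\pi_c\big)_+\le\epsilon.$$
Let $c^*(x)$ be the Bayes label under $P$, and put $t=\min\{\pi^P_{c^*},\hat\pi_{c^*}\}$. We have $\bar\pi_c-\hat\pi_c\le(\Sigma-1)_+$, and the feature densities of $P$ and $P^1$ are $o(1)$ apart in total variation. Hence
$$\mathbb E_Pt\ge A(P)-2\epsilon-o(1).$$
Convexity and $g(0)=0$ make $g(b)/b$ nondecreasing in $b$. By Jensen's inequality,
$$\operatorname{acc}_P(\hat f)\ge\mathbb E_P\Big[\pi^P_{c^*}\frac{g(\hat\pi_{c^*})}{\hat\pi_{c^*}}\Big]\ge\mathbb E_Pg(t)\ge g(\mathbb E_Pt).$$
The function $g$ is nondecreasing and uniformly continuous, so letting $\epsilon\to0$ slowly proves the bound.

The profile $a^2$ satisfies (5) with equality. For $g_k$, suppose that exactly $j$ terms in (5) are positive. By Cauchy–Schwarz, their values of $1/a_l$ sum to at least $j^2$. The left side of (5) is then at most $j(2k+1-j)/(k(k+1))$, which is at most $1$ for every integer $j$. □

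*Proof of Theorem 2(b).* Suppose $P\in\mathcal B_2$, and let $Q$ be the chosen member. A mean of $Q$ in $B(\mu_Y,\rho)$ must have label $Y$. Proposition 3(ii) therefore gives $\pi_Y^Q(X)\ge\pi_Y^P(X)-o(1)$ with probability $1-o(1)$. Averaging over $Y$ given $X$,
$$\mathbb E_P\sum_c(\pi_c^P-\pi_c^Q)_+^2\le\mathbb E_P\sum_c\pi_c^P(\pi_c^P-\pi_c^Q)_+=o(1).$$
Exchange $P$ and $Q$, and use that their feature densities are $o(1)$ apart. This gives $\mathbb E_P\|\pi^P-\pi^Q\|_2^2=o(1)$. Predicting with $\pi^Q$ loses at most $2\,\mathbb E_P\|\pi^P-\pi^Q\|_\infty=o(1)$ in accuracy. □

*Proof of Theorem 4(a).* Use the same rule, with $\mathcal P(F,\rho)$ in (4) replaced by all $2\rho$-separated targets. Pairs of means of $P$ and $Q$ at distance less than $\rho$ form a partial matching. Extend it to a permutation and relabel $Q$ accordingly. The preceding proof now applies unchanged. □

## B Lower Bounds

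We use two elementary facts. First, independent uniform unit vectors in $\mathbb R^D$ satisfy

$$\Pr(|\langle u,u'\rangle|>t)\le2e^{-Dt^2/2}.\tag{15}$$

Second, rare classes in a bounded region contribute little to accuracy. Suppose the classes in a set $\mathcal T$ have $\|\mu_c\|\le R_0$ and $p_c\le\delta$. Two applications of Cauchy–Schwarz show that every classifier $f$, randomized or not, satisfies

$$\sum_{c\in\mathcal T}p_c\phi_{\mu_c}(f=c)\le e^{R_0^2/2}\sum_{c\in\mathcal T}p_c\sqrt{\phi_0(f=c)}\le e^{R_0^2/2}\sqrt\delta.\tag{16}$$

### B.1 Hiding a Frequent Class

**Proposition 5 (Indistinguishable targets).** *Fix $\rho,\gamma>0$, $\epsilon\in(0,1)$, a probability vector $(a_1,\dots,a_m)$, and points $\theta_1,\dots,\theta_m$ on the first coordinate axis that are pairwise at least $2\rho$ apart. Let $D\ge C^\gamma$ and $N=o(C^2D)$. There are a classifier $F$ and, for each pattern $b\in\{0,1\}^m$, a prior on $\mathcal P(F,\rho)$ with the following properties.*

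1. *Class $l\le m$ has mean $\theta_l$. Its probability lies in $[(1-\epsilon)a_l,a_l]$ if $b_l=1$, and equals $\epsilon a_l$ if $b_l=0$.*
2. *The other classes contribute $o(1)$ to accuracy, uniformly over all classifiers.*
3. *The laws of the $N$ observations under these priors are $o(1)$ apart in total variation.*

*Proof.* Constants in this proof may depend on all the fixed quantities.

**Two measures on a line.** Fix an integer $q\ge2+8/\gamma$. For a large integer $T$, take the $q$ nodes $t_0=1$ and $t_j=jT$, $1\le j<q$. Lagrange interpolation gives
$$f(0)=\sum_j\ell_jf(t_j),\qquad \ell_j=\prod_{i\ne j}\frac{t_i}{t_i-t_j},$$
for every polynomial $f$ of degree below $q$. As $T\to\infty$, we have $\ell_0\to1$ and $\ell_j\to0$ for $j\ge1$.

Move the negative terms to the left, normalize, and symmetrize. This produces symmetric probability measures $G_1,G_0$ whose moments of order below $q$ agree, with
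$$G_1\{0\}\ge1-\epsilon,\qquad G_0\{0\}=0.$$
Together they have at most $2q$ nonzero atoms. Dilate both by $s_0=2\rho+\max_{l,l'}\|\theta_l-\theta_{l'}\|$, so that all atoms lie in $s_0\mathbb Z$.

**The targets.** Put $J=\lfloor C/(3qm)\rfloor$. For each $l\le m$ and $i\le J$, draw a codebook $\mathcal U_{li}$ of $\lceil e^{D/100}\rceil$ independent uniform unit vectors. By (15), with probability $1-o(1)$, any two distinct codewords in the union of all codebooks have inner product at most $1/2$ in absolute value.

Give $\theta_l$ the label $l$. For every $u\in\mathcal U_{li}$ and every nonzero atom $t$ of $G_0+G_1$, give $\theta_l+tu$ the label $(l,i,t)$. At most $C$ labels are used. For distinct codewords,
$$\|tu-t'u'\|^2\ge t^2+t'^2-|tt'|\ge s_0^2.$$
Distinct points on one line are also at least $s_0$ apart. By the choice of $s_0$, all labeled points are pairwise at least $2\rho$ apart. Let $F$ return the label of the nearest one.

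Under pattern $b$, draw $u_{li}$ independently and uniformly from $\mathcal U_{li}$. Let the distribution of the class mean be

$$\sum_{l=1}^ma_l\Big[\epsilon\,\delta_{\theta_l}+\frac{1-\epsilon}J\sum_{i=1}^J\int\delta_{\theta_l+tu_{li}}\,dG_{b_l}(t)\Big].\tag{17}$$

Each label has at most one mean, so this is a target in $\mathcal P(F,\rho)$. Property 1 follows from the masses of $G_0$ and $G_1$ at zero. Property 2 follows from (16) with $\delta=1/J$.

**Changing one line.** We pass between patterns by changing the measure on one line $(l,i)$ at a time. Condition on all other directions and translate $\theta_l$ to the origin. Up to normalization, the term $\epsilon\delta_{\theta_l}$ and this line together generate the density
$$(1-\vartheta)\phi_0+\vartheta\int\phi_{tu}\,dG_j(t),\qquad j\in\{0,1\},$$
where $u=u_{li}$ and $\vartheta\le1/(\epsilon J)$. The rest of the mixture does not depend on $j$ or $u$. The full sample can therefore be simulated from $N$ observations of this density.

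Let $\mathcal L_j$ be the likelihood ratio of those observations with respect to $\phi_0^{\otimes N}$, averaged over $u\in\mathcal U_{li}$. The change of one line costs at most $\|\mathcal L_0-\mathcal L_1\|_2$ in total variation. Write $m_{j,k}$ for the $k$th moment of $G_j$. For independent uniform $u,u'\in\mathcal U_{li}$ and $r=\langle u,u'\rangle$,
$$\|\mathcal L_0-\mathcal L_1\|_2^2=\mathbb E\big[\Gamma_{00}^N-2\Gamma_{01}^N+\Gamma_{11}^N\big],\qquad \Gamma_{jj'}=1+\vartheta^2\sum_{k\ge2}\frac{m_{j,k}m_{j',k}}{k!}r^k.$$
Let $B=e^{t_{\max}^2}$, where $t_{\max}$ is the largest atom. Then $|\Gamma_{jj'}|\le1+B\vartheta^2r^2$. Moment matching gives $|\Gamma_{jj}-\Gamma_{01}|\le2B\vartheta^2|r|^q$. Since $N=o(C^2D)$, eventually $NB\vartheta^2\le D/200$. Hence

$$\|\mathcal L_0-\mathcal L_1\|_2^2\le D\,\mathbb E\big[|r|^qe^{Dr^2/200}\big].\tag{18}$$

Now average over the random codebook. The event $u=u'$ contributes at most $De^{-D/200}$ to (18). By (15), the remainder is $O(D^{1-q/2})$.

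There are at most $C$ lines. By Jensen's inequality, the sum of their total variation bounds has expectation $O(CD^{1/2-q/4})=O(1/C)$. By Markov's inequality, some choice of codebooks satisfies the inner-product condition and makes this sum $o(1)$. Fixing that choice proves property 3. □

### B.2 Proof of Theorem 3

If $\theta_1,\dots,\theta_m$ are consecutive points on a line with spacing $2\rho$, then $\mathrm{TV}(\phi_{\theta_l},\phi_{\theta_1})\le\rho(l-1)$. Every classifier therefore satisfies

$$\sum_{l=1}^m\phi_{\theta_l}(f=l)\le1+\rho m^2/2.\tag{19}$$

In the setting of Proposition 5, fix a rule and put $w_l=\mathbb E\,\phi_{\theta_l}(\hat f=l)$, computed under the all-zero pattern. The three properties show that its average accuracy under pattern $b$ is at most

$$\sum_{l:\,b_l=1}a_lw_l+\epsilon+o(1).\tag{20}$$

*Proof of (b).* Choose $\epsilon$ so that $a'=a/(1-\epsilon)^2<1$. Write
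$$a'=\frac\lambda k+\frac{1-\lambda}{k+1},\qquad k\ge1,\quad\lambda\in[0,1].$$
Use two groups of centers, each with spacing $2\rho$. The first has $k$ centers of mass $\lambda/k$. The second has $k+1$ centers of mass $(1-\lambda)/(k+1)$. Place the groups so far apart that a threshold between them errs with probability at most $\epsilon$ under every $\phi_{\theta_l}$.

Choose one center uniformly from each group, and set $b_l=1$ exactly at these two centers. An oracle can identify the group and predict its chosen center. Every resulting target thus has $A(P)\ge(1-\epsilon)^2a'=a$.

Average (20) over the two choices and apply (19) within each group. The accuracy of any rule is at most
$$\frac\lambda{k^2}+\frac{1-\lambda}{(k+1)^2}+\frac\rho2+\epsilon+o(1)=\Lambda(a')+\frac\rho2+\epsilon+o(1).$$
Since $\epsilon$ is arbitrary and $\Lambda$ is continuous, (b) follows. □

*Proof of (c).* Use one group with masses $a_1,\dots,a_m$, and the $m$ patterns with a single one. Under the $l$th pattern, $A(P)\ge(1-\epsilon)a_l$. The assumed guarantee and (20) give
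$$g((1-\epsilon)a_l)\le a_lw_l+\epsilon+o(1).$$
Divide by $a_l$, sum over $l$, and apply (19). Then let $C\to\infty$ and $\epsilon\to0$. □

*Proof of (a).* Split the coordinates into blocks of sizes $D-d$ and $d=\lfloor D/2\rfloor$. By (15), the first block contains unit vectors $u_1,\dots,u_C$ with pairwise inner products at most $1/2$. Take equal proportions and
$$\mu_c=(2\rho u_c,\ \xi_c),\qquad \xi_c\sim\mathcal N(0,\sigma^2I_d)\text{ independently},\qquad\sigma^2=16L/d.$$
Let $F$ choose the nearest point $2\rho u_c$ in the first block. This classifier is linear, and every such target belongs to $\mathcal P(F,\rho)$. With probability $1-o(1)$, all squared distances between means are at least $16L$. A union bound then gives $A(P)\ge1-1/C$.

Reveal the labeled training sample $\mathcal D$, and let $N_c$ be its class counts. Given $\mathcal D$ and $Y=c$, the second block of a new observation is Gaussian with covariance $(1+\sigma^2/(1+N_c\sigma^2))I_d$. Comparing with the reference law $\mathcal N(0,I)\otimes\mathcal N(0,(1+\sigma^2)I_d)$ gives
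$$I(Y;X\mid\mathcal D)\le2\rho^2+\frac d2\,\mathbb E\log\frac{1+\sigma^2}{1+\sigma^2/(1+N_Y\sigma^2)}\le2\rho^2+\frac{d\sigma^4N}{2C}=o(L).$$
By Fano's inequality, the average accuracy of every rule is $o(1)$. This remains true after conditioning on $A(P)\ge a$, an event of probability $1-o(1)$. □

### B.3 Proofs of Theorems 4(b) and 1

*Proof of Theorem 4(b).* Let $\Phi$ be the standard normal distribution function. Define $\eta>0$ by $\Phi(\rho)=\frac12+2\eta$, and put $t=\eta^2e^{-4\rho^2}$. Apply Proposition 5 with two centers at distance $2\rho$, masses $\frac12,\frac12$, and $\epsilon=t/4$.

Call a partition *coarse* if one of its cells has $\phi_{\theta_1}$-measure at least $1-t$. By Cauchy–Schwarz, that cell has $\phi_{\theta_2}$-measure at least $1-\eta$.

- Under pattern $(1,1)$, a coarse partition has clustering accuracy at most $(1+\eta)/2+o(1)$, while $A(P)\ge(1-\epsilon)(\frac12+2\eta)$.
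- Under pattern $(1,0)$, any other partition has clustering accuracy at most $(1-t+\epsilon)/2+o(1)$, while $A(P)\ge(1-\epsilon)/2$.

In both cases the gap is at least $t/4-o(1)$, and the gap to the Bayes accuracy is never negative. The probability that a rule returns a coarse partition differs by $o(1)$ between the two patterns. One pattern therefore has expected gap at least $t/8-o(1)$. Take $\epsilon_0=t/9$. □

*Proof of Theorem 1.* Here $\omega\log N=C^{o(1)}$, so $\beta>j$ implies support of level $j$. The case $\beta<1$ is Theorem 3(a). For $1<\beta<2$, apply Theorem 2(a) with a profile $g_k$ satisfying $g_k(a)=\Lambda(a)$, together with Theorem 3(b).

For $\beta>2$, Theorem 2(b) gives $\mathcal A_N(a)\ge a-o(1)$. For the reverse inequality, take means $2\rho u_c$ with the unit vectors from the proof of Theorem 3(a), and let $F$ choose the nearest mean. Put $p_1=a$ and spread the remaining mass equally. By (16), $a\le A(P)\le a+o(1)$, and no rule exceeds the Bayes accuracy. □
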